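# The Long-Horizon Value Function of Frame-Controllable Systems with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In averaged optimal control, one open-loop control acts on all the dynamics drawn from a probability distribution. On a fixed horizon, the value function tends to the true one as the distribution concentrates. We determine its behavior when the horizon $T$ grows as well. We work on the $n$-torus, with a compact control set, Lipschitz costs and a true dynamics of class $C^{1,1}$ in the state. We assume that the controls can steer the state together with any rotation of the linearized flow, and that some closed trajectory contracts volume. For distributions of width $\varepsilon$ satisfying an entropy condition, the value per unit time is $\Lambda(n\log(1/\varepsilon)/T)$ up to an error $O(T^{-1/2}+1/\log(1/\varepsilon))$. Here $\Lambda(r)$ is the Lagrangian value of the true ergodic problem with mean divergence constrained to be at most $r$. This gives an exact criterion for the convergence to be uniform in the horizon. The entropy condition holds for natural Gaussian models, and the assumptions on the dynamics hold for generic drifts with a sufficiently strong additive control.

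## I. Introduction

Many model-based Reinforcement Learning algorithms store their knowledge of a system as a probability distribution $\pi$ on vector fields, and plan by minimizing an expected cost. Pesare, Palladino and Falcone [1] modeled the planning step as a control problem in which a single open-loop control drives every model. They proved that its value function lies within $C(T)\,W_1(\pi,\delta_f)$ of the value function of the true dynamics $f$, where $C(T)$ grows exponentially with the horizon $T$.

Later work on such problems has established $\Gamma$-convergence [2], dynamic programming [3] and sampling rates [4], in each case on a fixed horizon. For long horizons, turnpike theorems are known for linear parameter-dependent systems with quadratic costs [5], [6]. In stochastic control, it is known that conditions giving continuity of discounted values in the model may not suffice for average costs [7]. To our knowledge, the joint limit $\pi\to\delta_f$, $T\to\infty$ of the nonlinear averaged problem has not been identified.

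The estimate of [1] stops being informative when $T$ is of order $\log(1/W_1)$. We ask what the value function approximates from then on. An open-loop control cannot react to a model error, so one might expect every unstable motion to become unusable. Under the assumptions of Section II the answer is different: *only the expansion of volume is restricted, and an uncertainty of size $\varepsilon$ allows a total logarithmic expansion of $n\log(1/\varepsilon)$.* In particular, a saddle with negative trace can be used for arbitrarily long times, at a loss per unit time that vanishes with $\varepsilon$. We give the value at all horizons, with an explicit error term.

Several ideas in the proof come from elsewhere. That the trace is the obstruction to stabilizing a linear system by oscillations goes back to vibrational control [8] and to stabilization by noise or rotation [9], [10]. Periodic orbits whose derivative is a homothety appear in [11]. Volume arguments underlie the sign of entropy production [12] and the lower bounds for invariance entropy [13]. Our entropy $I(\pi)$ is a classical analogue of the relative entropy of frameness [14]. The new point is that these mechanisms give matching bounds for the averaged value. This is so even though the initial state is known exactly and the model error is constant in time, so that a control might be expected to cancel it.

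Section II sets up the problems. Section III contains the main theorem and its consequences. Section IV solves two examples in closed form, and Section V lists open questions.

## II. Problem formulation

The state space is the torus $\mathbb T^n=\mathbb R^n/p\mathbb Z^n$, which amounts to taking periodic data in [1]. Differences of trajectories are computed on their lifts to $\mathbb R^n$. The control set $U\subset\mathbb R^m$ is compact, and controls are measurable.

Let $\mathcal X$ be the Banach space of maps $g:\mathbb T^n\times U\to\mathbb R^n$ such that $g$ and $D_xg$ are continuous, with norm $\|g\|_\infty+\|D_xg\|_\infty$. The divergence is always taken in $x$, and $\mathrm{KL}$ denotes relative entropy. Unless stated otherwise, constants depend only on the data of Problem A.

### A. Problem A: the true dynamics and its ergodic values

For $f\in\mathcal X$, let
$$V^T(x_0)=\inf_u\Big\{\int_0^T\ell(x,u)\,dt+h(x(T))\Big\},\qquad \dot x=f(x,u),\quad x(0)=x_0 .$$

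An *arc* $\gamma$ is a trajectory-control pair of $f$ on a bounded interval, of duration $|\gamma|>0$. Set
$$A(\gamma)=\int_\gamma\ell\,dt,\qquad B(\gamma)=\int_\gamma\operatorname{div}f\,dt .$$
The *linearization* $M(\gamma)$ is the final value of the solution of $\dot M=D_xf(x,u)M$ that starts from $\mathrm{Id}$. Liouville's formula gives $\det M(\gamma)=e^{B(\gamma)}$.

We make three assumptions.

- **(H1)** The function $\ell$ is continuous, and $\ell$, $h$, $D_xf$ are Lipschitz in $x$, uniformly in $u$.
- **(H2)** *(Frame controllability.)* There is $T_0$ such that, for all $y,z\in\mathbb T^n$ and $K\in SO(n)$, some arc of duration at most $T_0$ joins $y$ to $z$ and has linearization $cK$ for some $c>0$.
- **(H3)** Some closed arc $\gamma$ satisfies $\beta:=-B(\gamma)/|\gamma|>0$.

For $n=1$, (H2) is controllability in bounded time. Section III-A gives a checkable criterion in every dimension.

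For $\theta\ge0$, define
$$\mu_\theta(S)=\inf_{|\gamma|=S}\big(A(\gamma)+\theta B(\gamma)\big),\qquad \lambda(\theta)=\lim_{S\to\infty}\frac{\mu_\theta(S)}S,$$
and put
$$\Lambda(r)=\sup_{\theta\ge0}\big(\lambda(\theta)-\theta r\big),\qquad \Lambda(\infty)=\lambda(0).$$
Thus $\lambda(\theta)$ is the ergodic value of Problem A with running cost $\ell+\theta\operatorname{div}f$. The number $\Lambda(r)$ is the Lagrangian value of minimizing the mean cost subject to the mean divergence being at most $r$.

**Lemma II.1.** *Assume (H1)–(H3). The limit $\lambda(\theta)$ exists, and*
$$S\lambda(\theta)-C(1+\theta)\le\mu_\theta(S)\le S\lambda(\theta),\qquad |V^T(x_0)-T\lambda(0)|\le C.\tag{1}$$
*For $r\ge-\beta/2$, the supremum defining $\Lambda(r)$ is attained in $[0,\Theta]$, where $\Theta=4\|\ell\|_\infty/\beta$. On this range $\Lambda$ is nonincreasing, $\Theta$-Lipschitz and bounded in modulus by $\|\ell\|_\infty$. It equals $\lambda(0)$ for $r\ge\|\operatorname{div}f\|_\infty$.*

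*Proof.* The function $\mu_\theta$ is superadditive and $|\mu_\theta(S)|\le C(1+\theta)S$. Hence $\mu_\theta(S)/S$ converges to its supremum.

Repeating a closed arc $\gamma$ shows that $|\gamma|\lambda(\theta)\le A(\gamma)+\theta B(\gamma)$. By (H2), any arc can be closed in time at most $T_0$, and this gives the lower bound on $\mu_\theta$. Steering $x_0$ to the start of a nearly optimal arc gives $|V^T(x_0)-\mu_0(T)|\le C$.

By (H3), $\lambda(\theta)\le\|\ell\|_\infty-\theta\beta$, while $\lambda(0)\ge-\|\ell\|_\infty$. So $\lambda(\theta)-\theta r\le\lambda(0)$ whenever $\theta\ge\Theta$ and $r\ge-\beta/2$. The remaining claims follow, since $\lambda$ is Lipschitz with constant $\|\operatorname{div}f\|_\infty$. ∎

### B. Problem B: the averaged problem

Let $\pi$ be a Borel probability measure on $\mathcal X$, not necessarily of compact support. For $g\in\mathcal X$, let $x^g$ solve $\dot x=g(x,u)$ with $x(0)=x_0$. Define
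$$J^T_\pi[u]=\mathbb E_\pi\Big[\int_0^T\ell(x^g,u)\,dt+h(x^g(T))\Big],\qquad V^T_\pi(x_0)=\inf_uJ^T_\pi[u].$$

We measure the accuracy of $\pi$ by
$$W_1(\pi,\delta_f)=\mathbb E_\pi\|g-f\|_\infty,\qquad \Delta(\pi)=\mathbb E_\pi\|\operatorname{div}g-\operatorname{div}f\|_\infty .$$

We also need to measure how spread out $\pi$ is. Write $\tau_yg(x,u)=g(x+y,u)$. Call a probability measure $\nu$ on $\mathcal X$ *stationary* if it is invariant under every $\tau_y$, and set
$$I(\pi)=\inf\{\mathrm{KL}(\pi\|\nu):\nu\text{ stationary}\}\in[0,\infty].$$
This is the information that $\pi$ carries about the position of the vector field on the torus.

We say that $\pi$ is *nondegenerate at scale $\varepsilon$*, with constant $C_0\ge1$, if
$$W_1(\pi,\delta_f)+\Delta(\pi)\le C_0\varepsilon,\qquad I(\pi)\le n\log(1/\varepsilon)+C_0.\tag{2}$$

To estimate $I(\pi)$, take for $\nu$ the average of the image measures $\tau_y\pi$ over $y\in\mathbb T^n$. For $0<\rho\le p/2$, this measure dominates $(2\rho/p)^n$ times the average over $y\in[-\rho,\rho]^n$. Convexity of relative entropy then gives
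$$I(\pi)\le n\log\frac p{2\rho}+\sup_{y\in[-\rho,\rho]^n}\mathrm{KL}(\pi\|\tau_y\pi).\tag{3}$$

**Remark II.2.** Here are three classes of examples. In the first two, $\varepsilon\le\min\{1,p\}/2$.

(a) *Uncertain position.* Let $g=\tau_yg'$, with $y$ uniform in $[-\varepsilon,\varepsilon]^n$ and independent of $g'$. Then $\pi\le(p/2\varepsilon)^n\nu$, so $I(\pi)\le n\log(p/2\varepsilon)$. If $\|g'-f\|_{\mathcal X}\le\varepsilon$ almost surely, then (2) holds.

(b) *Gaussian models.* Let $g=\hat f+\varepsilon\xi$, where $\xi$ is a centered stationary Gaussian element of $\mathcal X$ with Cameron–Martin norm $\|\cdot\|_H$. Suppose that $\|\hat f-f\|_{\mathcal X}\le c_1\varepsilon$ and $\|\tau_y\hat f-\hat f\|_H\le c_1|y|$. The Cameron–Martin formula gives
$$\mathrm{KL}(\pi\|\tau_y\pi)=\frac{\|\tau_y\hat f-\hat f\|_H^2}{2\varepsilon^2}.$$
Taking $\rho=\varepsilon$ in (3) yields (2), with $C_0$ depending also on $c_1$ and on the law of $\xi$.

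(c) *Posteriors.* Take a stationary prior supported in a bounded subset of $\mathcal X$. Observe $N$ values $z_j$ of the dynamics at points $(x_j,u_j)$, with standard Gaussian noise. The posterior $\pi$ has density proportional to $e^{-\mathcal L}$, where $\mathcal L(g)=\frac12\sum_j|z_j-g(x_j,u_j)|^2$. If $N^{-1}\sum_j|z_j|$ is bounded, then
$$\mathrm{KL}(\pi\|\tau_y\pi)=\mathbb E_\pi[\mathcal L(\tau_{-y}g)-\mathcal L(g)]=O(N|y|).$$
Hence $I(\pi)\le n\log N+O(1)$.

We shall answer the following questions.

**(A)** What is the size of $V^T_\pi/T$ when $\pi$ is close to $\delta_f$ and $T$ is large?

**(B)** When does $\pi^N\to\delta_f$ imply $(V^T_{\pi^N}-V^T)/T\to0$ uniformly in $T$?

## III. Main Results

**Theorem III.1.** *Assume (H1)–(H3). There is a constant $C$ with the following property. Let $T\ge1$, $0<\varepsilon\le1/2$ and $W_1(\pi,\delta_f)\le\varepsilon$. Then, for every $x_0$,*
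$$\frac{V^T_\pi(x_0)}T\ge\Lambda\Big(\frac{I(\pi)}T\Big)-C\Big(\frac1T+\frac1{\log(1/\varepsilon)}+\Delta(\pi)\Big),\tag{4}$$
$$\frac{V^T_\pi(x_0)}T\le\Lambda\Big(\frac{n\log(1/\varepsilon)}T\Big)+C\Big(\frac1{\sqrt T}+\frac1{\log(1/\varepsilon)}\Big).\tag{5}$$

*Proof.* Put $\kappa=\log(1/\varepsilon)$, and let $L\ge1$ be a Lipschitz constant of $f$ in $x$. We use the Gronwall estimate of [1]: trajectories of $g$ and $f$ with the same control and starting point stay within
$$S e^{LS}\|g-f\|_\infty\tag{6}$$
of each other for a time $S$. Steps 1 and 2 prove (4), where we may assume $\Delta(\pi)<\infty$. Steps 3 to 5 prove (5).

*STEP 1: no control expands volume by more than $I(\pi)$ on average.* Fix a control $u$, and let $\phi^g_t$ be the flow of $g$ under $u$. Set
$$F(g,z)=\int_0^T\operatorname{div}g(\phi^g_t(z),u(t))\,dt .$$
The map $\phi^g_T$ is a diffeomorphism of $\mathbb T^n$ with Jacobian $e^{F(g,\cdot)}$. Hence $e^{F(g,\cdot)}$ has mean $1$ over the torus.

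Moreover $\phi_t^{\tau_yg}(x_0)=\phi^g_t(x_0+y)-y$, so $F(\tau_yg,x_0)=F(g,x_0+y)$. For stationary $\nu$, averaging over $y$ gives
$$\mathbb E_\nu e^{F(g,x_0)}=p^{-n}\int_{\mathbb T^n}\mathbb E_\nu e^{F(g,x_0+y)}\,dy=1 .$$
The Donsker–Varadhan inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^F$ now yields $\mathbb E_\pi F(g,x_0)\le I(\pi)$. Therefore
$$\mathbb E_\pi\int_0^T\operatorname{div}f(x^g,u)\,dt\le I(\pi)+T\Delta(\pi).\tag{7}$$

*STEP 2: the lower bound.* Choose $\theta\in[0,\Theta]$ attaining $\Lambda(I(\pi)/T)$, with $\theta=0$ if $I(\pi)=\infty$. The function $\ell_\theta=\ell+\theta\operatorname{div}f$ is Lipschitz in $x$, uniformly for such $\theta$.

Divide $[0,T]$ into $q=\lceil4LT/\kappa\rceil$ intervals of equal length $S\le\kappa/(4L)$. Then $Se^{LS}\le e^{2LS}\le\varepsilon^{-1/2}$. On each interval, compare $x^g$ with the trajectory of $f$ that starts at the same point. By (6) and (1),
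$$\int_0^T\ell_\theta(x^g,u)\,dt\ge T\lambda(\theta)-Cq-CT\varepsilon^{-1/2}\|g-f\|_\infty .$$
Take expectations and, if $\theta>0$, subtract $\theta$ times (7). We obtain
$$J^T_\pi[u]\ge T\Lambda\big(I(\pi)/T\big)-C\big(1+T/\kappa+T\varepsilon^{1/2}+T\Delta(\pi)\big).$$
Since $\varepsilon^{1/2}\le C/\kappa$ and $u$ is arbitrary, (4) follows.

*STEP 3: choice of two arcs.* Let $S\ge\max\{1,T_0\}$ with $S^2\le T$, and let $r'\ge-\beta/2$. Both will be fixed in Step 5, and no constant before that point depends on them.

Let $\mathcal K\subset\mathbb R^2$ be the closed convex hull of the points $(A(\gamma),B(\gamma))/S$ with $|\gamma|=S$. We claim that this compact set meets the quadrant $\{a\le\Lambda(r'),\ b\le r'\}$. Otherwise, strict separation gives $\alpha,\theta\ge0$ such that
$$\min_{\mathcal K}(\alpha a+\theta b)>\alpha\Lambda(r')+\theta r' .$$
The inequality survives a small increase of $\alpha$, so after rescaling we may take $\alpha=1$. It then gives $\mu_\theta(S)/S>\lambda(\theta)$, which contradicts (1).

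Approximate a point of the intersection by a convex combination of three generating points. Then decrease its first coordinate until it reaches an edge of their triangle. This gives arcs $\gamma_0,\gamma_1$ of duration $S$ and a weight $w\in[0,1]$ such that
$$\begin{aligned}(1-w)A(\gamma_0)+wA(\gamma_1)&\le S\Lambda(r')+1,\\ (1-w)B(\gamma_0)+wB(\gamma_1)&\le Sr'+1.\end{aligned}\tag{8}$$

*STEP 4: loops that expand all directions equally.* Fix $i\in\{0,1\}$. Take a singular value decomposition $M(\gamma_i)=K_1\Sigma K_2$, with $K_1,K_2\in SO(n)$ and $\Sigma$ positive diagonal. Let $P\in SO(n)$ permute the coordinate axes cyclically.

Using (H2), form a loop at $x_0$ out of three arcs:

1. an arc from $x_0$ to the start of $\gamma_i$, with linearization $c'K_2^{-1}$;
2. the arc $\gamma_i$;
3. an arc back to $x_0$, with linearization $c''PK_1^{-1}$.

This loop has linearization $c'c''P\Sigma$. Let $\Gamma_i$ be its $n$-fold repetition. Since $(P\Sigma)^n=\pm(\det\Sigma)\,\mathrm{Id}$, we have
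$$M(\Gamma_i)=\pm\rho_i\,\mathrm{Id}\quad\text{for some }\rho_i>0 .$$
The connecting arcs last at most $T_0$ each. Using Liouville's formula for the first relation, we get
$$\log\rho_i=B(\gamma_i)+O(1),\qquad A(\Gamma_i)=nA(\gamma_i)+O(1),\qquad nS\le|\Gamma_i|\le nS+2nT_0\le3nS.$$

For $k\ge0$, put $i_k=\lfloor(k+1)w\rfloor-\lfloor kw\rfloor\in\{0,1\}$. Any $j$ consecutive terms of this sequence have a sum within $1$ of $jw$. Concatenate $\Gamma_{i_0},\Gamma_{i_1},\dots$, and call the resulting pair $(\bar x,\bar u)$.

Let $t_k$ be the starting time of $\Gamma_{i_k}$, and let $k_*$ be the last index with $t_{k_*}\le T$. Then
$$k_*\le T/(nS),\qquad 0\le T-nSk_*\le C(k_*+S).$$
By (8) and $S\le T/S$,
$$\int_0^T\ell(\bar x,\bar u)\,dt\le T\Lambda(r')+CT/S.\tag{9}$$
By (8) again, there is a constant $C_1>0$ such that, for all $j\le k$,
$$\sum_{l=j}^{k-1}\log(4\rho_{i_l})\le(k-j)(Sr'+C_1)+C_1S.\tag{10}$$

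*STEP 5: most models follow $\bar x$.* Apply $\bar u$ to a model $g$ with $\|g-f\|_\infty\le\eta$, and set $e_k=|x^g(t_k)-\bar x(t_k)|$. There is a constant $C_2\ge1$ such that, with $Q=e^{C_2S}$, we have $\rho_i\ge1/Q$ and
$$\sup_{[t_k,t_{k+1}]}|x^g-\bar x|\le Q(e_k+\eta),\qquad e_{k+1}\le\rho_{i_k}e_k+Qe_k^2+Q\eta.\tag{11}$$

To see (11), let $y$ be the trajectory of $f$ that starts from $x^g(t_k)$ at time $t_k$. Estimate (6) bounds $x^g-y$, and $|y-\bar x|\le e^{3nLS}e_k$. The difference $z$ between $y-\bar x$ and its linear approximation vanishes at $t_k$. By (H1), it satisfies $|\dot z|\le L|z|+C|y-\bar x|^2$. Gronwall's lemma gives (11).

We now fix the parameters:
$$C_3=C_1+3C_2+1,\qquad S=\min\{\sqrt T,\ \kappa/C_3\},\qquad r'=\frac{n\kappa}T-\frac{C_1+nC_3}S,\qquad \eta=\varepsilon S .$$
If $S$ is bounded by a constant, (5) is trivial, because $V^T_\pi/T$ and $\Lambda$ are bounded. So we may assume that $S\ge\max\{1,T_0\}$ and $r'\ge-\beta/2$, as required in Step 3.

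With these choices,
$$\frac T{nS}(Sr'+C_1)=\kappa-\frac{C_3T}S\le\kappa-C_3S,\qquad \kappa-C_3S\ge0 .$$
Hence, for $j\le k\le k_*$, the right side of (10) is at most $\kappa+(C_1-C_3)S$.

We prove by induction that $e_k\le Q^{-2}$ for all $k\le k_*$. We have $e_0=0$. If $e_l\le Q^{-2}$, then $Qe_l^2\le\rho_{i_l}e_l$, and so $e_{l+1}\le2\rho_{i_l}e_l+Q\eta$. If this holds for every $l<k$, then
$$e_k\le Q\eta\sum_{j=1}^k2^{-(k-j)}\prod_{l=j}^{k-1}4\rho_{i_l}\le2SQ\,e^{(C_1-C_3)S}=2Se^{-S}Q^{-2}\le Q^{-2}.$$
This completes the induction.

We also have $\eta\le Se^{-C_3S}\le Q^{-2}$. Thus (11) gives $|x^g-\bar x|\le2/Q\le2/S$ on $[0,T]$. By Markov's inequality, the models with $\|g-f\|_\infty>\eta$ have probability at most $1/S$. Since $\ell$ is bounded and Lipschitz in $x$, (9) yields
$$J^T_\pi[\bar u]\le T\Lambda(r')+CT/S .$$
Finally, $\Lambda(r')\le\Lambda(n\kappa/T)+C/S$ by Lemma II.1. This proves (5). ∎

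For nondegenerate distributions the two bounds match, which answers question (A).

**Corollary III.2.** *Assume (H1)–(H3), and let $\pi$ be nondegenerate at scale $\varepsilon\le1/2$. Then, for all $T\ge1$,*
$$\Big\|\frac{V^T_\pi}T-\Lambda\Big(\frac{n\log(1/\varepsilon)}T\Big)\Big\|_\infty\le C\Big(\frac1{\sqrt T}+\frac1{\log(1/\varepsilon)}\Big),$$
*where $C$ depends also on $C_0$.*

*Proof.* If $\varepsilon\le\min\{1/4,C_0^{-2}\}$, apply the theorem with $C_0\varepsilon$ in place of $\varepsilon$, and use that $\Lambda$ is monotone and Lipschitz. For larger $\varepsilon$ the estimate is trivial. ∎

Define
$$r_*=\min\{r\ge0:\Lambda(r)=\lambda(0)\}.$$
Consider distributions satisfying (2) with a fixed $C_0$, and horizons $T=s\log(1/\varepsilon)$ with $s>0$ fixed. By Corollary III.2 and (1), $(V^T_\pi-V^T)/T$ tends to zero as $\varepsilon\to0$ if and only if $s\,r_*\le n$.

Question (B) needs only the finiteness of $I$.

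**Corollary III.3.** *Assume (H1)–(H3). Suppose that $W_1(\pi^N,\delta_f)+\Delta(\pi^N)\to0$ and that $I(\pi^N)<\infty$ for every $N$. Then*
$$\lim_{N\to\infty}\ \sup_{T\ge1}\frac{\|V^T_{\pi^N}-V^T\|_\infty}T=\Lambda(0)-\lambda(0).$$
*In particular, the convergence per unit time is uniform in the horizon if and only if $r_*=0$. Moreover, if $T_N\to\infty$ and $I(\pi^N)/T_N\to0$, then $V^{T_N}_{\pi^N}/T_N\to\Lambda(0)$ uniformly on $\mathbb T^n$.*

*Proof.* On $[0,\infty]$ we have $\lambda(0)\le\Lambda\le\Lambda(0)$. By the theorem and (1), there are $\omega_N\to0$ such that
$$\|V^T_{\pi^N}-V^T\|_\infty/T\le\Lambda(0)-\lambda(0)+\omega_N+C/\sqrt T .$$
On any bounded range of $T$, the left side tends to zero uniformly, by (6). These two facts give the upper bound on the limit. Letting $T\to\infty$ in (4), with $N$ fixed, gives the lower bound. The last claim follows directly from (4) and (5). ∎

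For example, take posteriors as in Remark II.2(c) for which $W_1+\Delta\to0$. Whatever their rate of convergence, the value per unit time tends to $\Lambda(0)$ when $T/\log N\to\infty$.

### A. A case of study: additive controls

Let
$$f(x,u)=f_0(x)+u,\qquad U=\{u\in\mathbb R^n:|u|\le R\},$$
with $f_0$ of class $C^2$. Let the costs $\ell=\ell(x)$ and $h$ be Lipschitz.

**Proposition III.4.** *Suppose that the matrices $Df_0(x)$, $x\in\mathbb T^n$, generate the Lie algebra $\mathfrak{gl}_n$. This condition holds on an open dense set of $f_0\in C^2$. Then there is $R_0$ such that (H1)–(H3) hold for all $R\ge R_0$, and*
$$\Lambda(r)=\max_{\theta\ge0}\ \min_{x}\big[\ell(x)+\theta(\operatorname{div}f_0(x)-r)\big]\quad(r\ge0),\tag{12}$$
$$r_*=\max\Big\{0,\ \min_{x\in\arg\min\ell}\operatorname{div}f_0(x)\Big\}.$$
*If $n=1$, every $R>\|f_0\|_\infty$ is allowed.*

*Proof.* For $R>\|f_0\|_\infty$, any point can be held by a constant control. Hence $\lambda(\theta)=\min_x(\ell+\theta\operatorname{div}f_0)$, which gives (12). By concavity of $\lambda$, we have $\Lambda(r)=\lambda(0)$ exactly when $\lambda'(0^+)\le r$. Since $\lambda'(0^+)$ is the minimum of $\operatorname{div}f_0$ over $\arg\min\ell$, the formula for $r_*$ follows.

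The function $\operatorname{div}f_0$ has mean zero. It is not identically zero, since otherwise the Lie algebra would lie in $\mathfrak{sl}_n$. Holding a point where it is negative gives (H3). Assumption (H1) is clear, and so is (H2) when $n=1$.

To prove (H2) in general, let $\mathcal A=\{Df_0(x):x\in\mathbb T^n\}$. Let $\mathcal S$ be the semigroup of products
$$\Psi(t)=e^{t_qA_q}\cdots e^{t_1A_1},\qquad q\ge1,\quad A_j=Df_0(x_j),\quad t_j>0 .$$
Since $Df_0$ has mean zero, a linear functional that is nonnegative on $\mathcal A$ vanishes on $\mathcal A$. The closed convex cone generated by $\mathcal A$ is therefore its linear span. By the Lie–Trotter formula, the closure of $\mathcal S$ contains $e^A$ for every $A$ in this span. These matrices generate $GL_n^+$, so $\mathcal S$ is dense in $GL_n^+$.

We next use Krener's theorem [15]. For a bracket-generating family of smooth vector fields on a $d$-dimensional manifold, and any starting point, some composition of $d$ of their flows has rank $d$ as a function of the times, at a point where all times are positive. Applied to the fields $M\mapsto AM$, it gives a map $\Psi$ that sends a small open set of positive times diffeomorphically onto an open set $\mathcal O$.

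Given $K\in SO(n)$, density provides $G\in\mathcal S$ with $K\in G\mathcal O$. Thus $K=\Psi(t)$ for a longer product $\Psi$ that is a submersion at $t$. By the implicit function theorem, the equation
$$N_q\,e^{t'_qA_q}N_{q-1}\cdots N_1\,e^{t'_1A_1}N_0=K'$$
has a solution $t'$ near $t$ whenever $K'$ is near $K$ and all the $N_j$ are near $\mathrm{Id}$. Finitely many such neighborhoods of matrices $K$ cover $SO(n)$.

Now travel through $y,x_1,\dots,x_q,z$ along shortest segments at speed $R-\|f_0\|_\infty$, and wait at $x_j$ for the time $t'_j$. The segments have linearizations $N_j=\mathrm{Id}+O(1/R)$, which do not depend on the waiting times. This proves (H2) for large $R$.

Finally, the Lie algebra condition holds whenever the $n^2$ functions $\partial_jf_0^i$ are linearly independent. This is an open condition, and it is met by $f_1^i(x)=\sum_j\sin(i\omega x_j)$, where $\omega$ is the basic frequency of the torus. Along $f_0+\delta f_1$, the Gram determinant is a nonzero polynomial in $\delta$, which proves density. ∎

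Thus, in this class, convergence is uniform in the horizon exactly when $\ell$ has a minimum point at which $\operatorname{div}f_0\le0$. The individual eigenvalues of $Df_0$ at that point play no role.

The proposition also shows how much data planning requires. Let $\mathcal P$ be the space of vector trigonometric polynomials of degree at most $d$ in each variable, with the normalized $L^2$ product. Suppose that $f_0\in\mathcal P$, and take the standard Gaussian prior on $\mathcal P$. Observe $f_0$, with independent standard Gaussian noise, at $N$ points consisting of repetitions of the uniform grid with $2d+1$ points per side. Let $\pi^N$ be the resulting posterior law of the dynamics.

**Corollary III.5.** *In this setting, under the assumptions of Proposition III.4 and with $R\ge R_0$,*
$$\Big\|\frac{V^T_{\pi^N}}T-\Lambda\Big(\frac{n\log N}{2T}\Big)\Big\|_\infty\longrightarrow0\quad\text{in probability as }N,T\to\infty .$$

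*Proof.* The grid average of the product of two elements of $\mathcal P$ equals their $L^2$ product. Hence the posterior drift is Gaussian, with covariance $(N+1)^{-1}\mathrm{Id}$ and mean $\frac N{N+1}(f_0+N^{-1/2}\zeta)$, where $\zeta$ is standard Gaussian in $\mathcal P$.

Translations act smoothly and orthogonally on $\mathcal P$. So Remark II.2(b) applies with $\varepsilon=(N+1)^{-1/2}$ and a constant that is bounded in probability. Corollary III.2 concludes the proof. ∎

When $r_*>0$, the threshold sample size for recovering the true value per unit time on a horizon $T$ is therefore $\exp\big((2r_*/n+o(1))T\big)$.

## IV. Two Tests

Both tests are solved analytically. In both, $h=0$ and $p$ is the period of the sine function.

### A. Test 1

Take the true dynamics of the first test in [1], with a larger control set and a periodic cost:
$$\dot x=\sin x+u,\qquad |u|\le R,\quad R>1,\qquad \ell(x)=1-\cos x .$$
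Here $\lambda(\theta)=1-|1-\theta|$, so $\Lambda(r)=\max\{1-r,0\}$ for $r\ge0$. The true value $V^T$ is bounded in $T$. In contrast, every distribution that is nondegenerate at scale $\varepsilon$ satisfies
$$\frac{V^T_\pi}T=\max\Big\{1-\frac{\log(1/\varepsilon)}T,\ 0\Big\}+O\Big(\frac1{\sqrt T}+\frac1{\log(1/\varepsilon)}\Big).$$
So the limits $\varepsilon\to0$ and $T\to\infty$ give $0$ in one order and $1$ in the other.

This example also shows that the conditions on $I$ and $\Delta$ in Corollary III.3 cannot be dropped.

First, suppose that $\pi$ gives mass $1-\varepsilon$ to $f$ itself, as the finitely supported measures in the tests of [1] do. Then $|V^T_\pi-V^T|\le2\varepsilon T$ for all $T$, and no gap appears.

Second, let $\psi$ be a periodic $C^1$ function with $|\psi|\le|\sin|$ that vanishes on $[-\varepsilon,\varepsilon]$ and equals $\sin$ outside $[-2\varepsilon,2\varepsilon]$, modulo $p$. Let $\pi$ be the law of $\psi(x+y)+u$, with $y$ uniform in $[-\varepsilon,\varepsilon]$. Then $W_1(\pi,\delta_f)=O(\varepsilon)$ and $I(\pi)\le\log(1/\varepsilon)+O(1)$. Yet the control $u=0$ gives $V^T_\pi(0)=0$ for every $T$.

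### B. Test 2

Let $n=2$ and $\ell(x)=1-\cos x_1$, and consider the additive system with drift
$$f_0(x)=\big(\sin x_1+\delta\sin x_2,\ \ \sin x_2+\delta\sin2x_1\big),\qquad 0\le\delta\le1/2 .$$
For every $\delta$ and every $R>\|f_0\|_\infty$, the ergodic values are $\lambda(\theta)=\min\{0,2-2\theta\}$. Hence $\Lambda(0)=\lambda(0)=0$.

Suppose that $\delta>0$. In terms of matrix units, the span of the matrices $Df_0(x)$ contains $E_{11}$, $E_{21}$ and $E_{22}+\delta E_{12}$. The bracket of the first and the last is $\delta E_{12}$. So Proposition III.4 applies for $R\ge R_0(\delta)$, and the convergence in Corollary III.3 is uniform in the horizon.

This happens although every minimum point of $\ell$ is exponentially unstable when held by a constant control. Indeed, at such a point the trace of $Df_0$ is $1+\cos x_2\ge0$. Where the trace vanishes, the determinant is $2\delta^2-1<0$.

Now suppose that $\delta=0$, and let $\pi$ be the law of $\tau_yf$ with $y$ uniform in $[-\varepsilon,\varepsilon]^2$. The first coordinate is then the system of Test 1, and the cost does not depend on the second. Letting $T\to\infty$ and then $\varepsilon\to0$, the value per unit time tends to $1$, while $\Lambda(0)=0$. Thus (H2) cannot be replaced by controllability of the state alone.

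## V. Conclusions

For periodic systems satisfying (H1)–(H3) and nondegenerate distributions, we have determined the averaged value per unit time, up to an error that vanishes as the horizon grows and the uncertainty shrinks. It is given by the true ergodic problem with one additional constraint, on the mean divergence. This locates the horizon at which the convergence proved in [1] breaks down, and identifies the limit beyond it.

We do not know whether the error term in Corollary III.2 is optimal. Systems without frame controllability remain open, as do noncompact state spaces. So do diffuse distributions with $I(\pi)=\infty$, such as parametric families of dimension less than $n$. For these, the upper bound (5) still holds, but a control may be able to exploit the thinness of the family.

## References

[1] A. Pesare, M. Palladino and M. Falcone, "Convergence of the value function in optimal control problems with unknown dynamics," arXiv:2105.13708, 2021.

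[2] A. Scagliotti, "Optimal control of ensembles of dynamical systems," arXiv:2203.16485.

[3] M. S. Aronna, M. Palladino and O. Sierra, "Dynamic programming principle and Hamilton–Jacobi–Bellman equation for optimal control problems with uncertainty," arXiv:2407.13045.

[4] O. Melnikov and J. Milz, "Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems," arXiv:2407.18182.

[5] M. Hernández, M. Lazar and S. Zamorano, "Averaged observations and turnpike phenomenon for parameter-dependent systems," arXiv:2404.17455.

[6] M. Hernández and E. Zuazua, "Uniform turnpike property and singular limits," arXiv:2308.15257.

[7] A. D. Kara, M. Raginsky and S. Yüksel, "Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control," arXiv:2003.05769.

[8] S. M. Meerkov, "Principle of vibrational control: theory and applications," *IEEE Trans. Automat. Control*, vol. 25, 1980.

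[9] L. Arnold, H. Crauel and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[10] H. Crauel, T. Damm and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[11] C. Bonatti, L. J. Díaz and E. R. Pujals, "A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources," *Ann. of Math.*, vol. 158, 2003.

[12] D. Ruelle, "Positivity of entropy production in nonequilibrium statistical mechanics," *J. Stat. Phys.*, vol. 85, 1996.

[13] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[14] G. Gour, I. Marvian and R. W. Spekkens, "Measuring the quality of a quantum reference frame: the relative entropy of frameness," *Phys. Rev. A*, vol. 80, 2009.

[15] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.
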